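# Optimal Small-loss Adaptive Regret That Forgets the Past

Claude

*Autonomous unpublished manuscript*

## Abstract

Small-loss adaptive regret bounds control the regret on an interval by the loss of the best decision there. The known bounds also contain a product of two logarithms, one of which depends on all the losses since the first round. We determine the correct logarithmic factors and show that only part of the history matters. Let $q$ measure the smaller of the optimal loss and the gradient variation on the interval, and let $Q$ measure the same quantity from the first round to the end of the interval. One algorithm, using one gradient per round and knowing neither the horizon nor the curvature, has regret $O(\sqrt{q\log(e+Q/q)}+\log Q)$ for convex, $O(\frac1\alpha(d\log q+\log Q))$ for $\alpha$-exp-concave, and $O(\frac1\lambda\log Q)$ for $\lambda$-strongly convex functions. Lower bounds show that the dependence on $q$ and $Q$ is optimal. Finally, with full information, a restart rule lets $Q$ be measured from the last significant change of the environment. The regret then stays bounded over an infinite horizon if such changes recur at bounded gaps.

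## 1. Introduction

In online convex optimization (OCO), a learner picks $w_t$ from a compact convex set $\mathcal W\subset\mathbb R^d$, after which a convex function $f_t$ is revealed. When the environment changes, no single comparator is a good benchmark for all rounds. Adaptive regret (Hazan & Seshadhri, 2009; Daniely et al., 2015) therefore asks for a bound, on every interval $I=[r,s]$, on

$$\mathrm{Regret}(I)=\sum_{t\in I}f_t(w_t)-L^*_I,\qquad L^*_I=L^*_{r,s}=\min_{w\in\mathcal W}\sum_{t\in I}f_t(w).$$

For smooth nonnegative functions, the USIA algorithm of Yang et al. (2024, Theorem 3.11) attains small-loss bounds for convex, exp-concave and strongly convex functions at once. For convex functions, Xie et al. (2026) improved the leading term by using the gradient variation

$$V_I=\sum_{t=r+1}^s\sup_{w\in\mathcal W}\|\nabla f_t(w)-\nabla f_{t-1}(w)\|^2 .$$

All these bounds contain $\log L^*_{1,s}\log L^*_{r,s}$; see Table 1. One change of the environment can make $L^*_{1,s}$ linear in $s$, after which the guarantees worsen with the age of the learner. We ask how much of this factor is necessary, and give three results.

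First, we develop the Residual-Clock Ensemble (RCE), which removes one logarithm from each bound of USIA. In the convex case, the remaining logarithm is that of a ratio. Every small loss, including those inside logarithms, is replaced by its minimum with the gradient variation. Second, we show that the history before the last significant change can be deleted from the bounds. Third, we prove matching lower bounds.

*Table 1. Regret on $I=[r,s]$, with $G,D,H$ treated as constants. Here $q\asymp2+\min\{L^*_I,V_I,|I|\}$. The quantity $Q$ is defined in the same way on $[1,s]$ in Theorem 3.5, and on the rounds since the last change in Theorem 3.7. Additive logarithmic terms are omitted from the first two rows.*

| Method | Convex | $\alpha$-exp-concave | $\lambda$-strongly convex |
|---|---|---|---|
| Yang et al. (2024) | $\sqrt{L^*_I\log L^*_{1,s}\log L^*_I}$ | $\frac d\alpha\log L^*_{1,s}\log L^*_I$ | $\frac1\lambda\log L^*_{1,s}\log L^*_I$ |
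| Xie et al. (2026) | $\sqrt{\min\{V_I,L^*_I\}\log L^*_{1,T}\log L^*_I}$ | – | – |
| This work, fixed $\epsilon>0$ | $\sqrt{q\log(e+Q/q)}+\log Q$ | $\frac1\alpha(d\log q+\log Q)$ | $\frac1\lambda\log Q$ |
| Lower bound, constant $\alpha,\lambda$ | $\sqrt{q\log(e+Q/q)}+\log Q$ | $d\log q+\log Q$, for $q\gtrsim d^3$ | $\log Q$ |

**Technical Challenge.** There are two main obstacles. (i) The learner needs a clock that advances only with the variation of the functions. The observed difference $\nabla f_t(w_t)-\nabla f_{t-1}(w_{t-1})$ also reflects the learner's own movement, and cancelling that movement on $I$ does not remove it from a logarithm of the whole history. We remove it from the clock in each round and carry it into the next round as a known vector. (ii) The clock may stand still for arbitrarily long while the functions drift, and an interval may begin during such a period. The meta-algorithm must then recover from any state at a cost that depends on the clock alone.

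## 2. Related Work

### 2.1. Adaptive Regret

Hazan & Seshadhri (2009) obtained logarithmic adaptive regret for exp-concave functions. György et al. (2012) and Zhang et al. (2018) traded the number of experts against an extra logarithm, and our parameter $\epsilon$ follows their idea. For convex functions, Jun et al. (2017) proved an $O(\sqrt{|I|\log s})$ bound. Daniely & Mansour (2019) showed that some interval must have regret $\Omega(\sqrt{|I|\log T})$, and Theorem 3.8(a) adapts their use of blocks of logarithmic length.

Zhang et al. (2019) proposed creating experts according to the accumulated loss. Yang et al. (2024) and Xie et al. (2026) use such schedules, and the latter point out that this ties their logarithms to the small loss. Restarting after a significant change is familiar from non-stationary bandits (Auer et al., 2019; Suk & Kpotufe, 2022). We use it to localize a guarantee on every interval.

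### 2.2. Universal Algorithms

Our quadratic surrogates and rate-tilted weights come from MetaGrad (van Erven & Koolen, 2016) and Maler (Wang et al., 2019). Zhang et al. (2021) extended that approach to worst-case adaptive regret. Gradient-variation bounds originate with Chiang et al. (2012). Universal algorithms with optimal static bounds of this kind were given by Yan et al. (2024) and Yu & Zhao (2026). For fixed $\epsilon>0$, the case $I=[1,T]$ of Theorem 3.5 recovers their rates.

### 2.3. Optimistic Algorithms

Yu & Zhao (2026) add a multiple of $w_t-w_{t-1}$ to the gradient to create a negative movement term. We use their correction and also place it inside the hint. Carrying an error into the next round is the mechanism of forward-reflected-backward splitting (Malitsky & Tam, 2020), and our stopping test is a relative-error criterion in the style of Solodov & Svaiter (1999). The meta-algorithm combines optimistic second-order weights (Wei et al., 2016), a score reflected at zero (Page, 1954), and a potential held at a prescribed level (Chaudhuri et al., 2009).

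## 3. Main Results

### 3.1. Preliminaries

All functions are convex and differentiable on $\mathcal W$. We write $\|x\|_A^2=x^\top Ax$ and $x_+=\max\{x,0\}$. The symbol $\lesssim$ hides absolute constants only.

**Assumption 3.1.** The diameter of $\mathcal W$ is at most $D$, and $\|\nabla f_t(w)\|\le G$ for all $t$ and $w\in\mathcal W$.

**Assumption 3.2.** Every $\nabla f_t$ is $H$-Lipschitz on $\mathcal W$.

**Assumption 3.3.** Every $f_t$ satisfies $f_t\ge0$ and $\|\nabla f_t\|^2\le4Hf_t$ on $\mathcal W$.

Assumption 3.3 is the self-bounding inequality used by Yang et al. (2024, Lemma B.4). It holds for nonnegative $H$-smooth functions on $\mathbb R^d$ (Srebro et al., 2010). Define

$$\chi=1+\frac{HD}{G},\qquad q_I=\chi^2+\min\Big\{|I|,\ \frac{V_I}{G^2},\ \frac{HL^*_I}{G^2}\Big\}.$$

The second entry of the minimum is omitted if Assumption 3.2 fails, and the third is omitted if Assumption 3.3 fails. In all cases, $I\subseteq J$ implies $q_I\le q_J$.

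A function is $\lambda$-strongly convex if $f(w)-f(u)\le\langle\nabla f(w),w-u\rangle-\frac\lambda2\|w-u\|^2$ on $\mathcal W$. It is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave.

**Lemma 3.4** (Hazan et al., 2007, Lemma 3). *Under Assumption 3.1, let $f_t$ be $\alpha$-exp-concave and $\beta=\frac12\min\{\frac1{4GD},\alpha\}$. Then for all $w,u\in\mathcal W$,*
$$f_t(w)-f_t(u)\le\langle\nabla f_t(w),w-u\rangle-\tfrac\beta2\langle\nabla f_t(w),w-u\rangle^2 .$$

In the algorithm and in Appendix A, we divide decisions by $D$ and losses by $2GD$, so that $D=1$ and $G=1/2$. This leaves $\chi$ and $q_I$ unchanged. The theorems are stated in the original units.

### 3.2. A Universal Algorithm with a Residual Clock

In round $t$, RCE chooses a hint $m_t$, plays $w_t$, and then forms a residual $a_t$ with $\|a_t\|\le1$.

**Construction of Intervals.** The clock is $N_t=1+\sum_{\tau\le t}\|a_\tau\|^2$. Round $t$ belongs to epoch $j_t=\lfloor N_{t-1}\rfloor$, so no epoch is skipped. Fix $\epsilon\in[0,1]$. For an integer $j\ge1$, let

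- $\nu(j)$ be the largest power of two dividing $j$;
- $B(j)$ be the least power of two that is at least $2j^\epsilon$;
- $\sigma(j)$ be the least multiple of $\nu(j)B(j)$ that exceeds $j$.

**Expert-algorithm.** An expert has a rate $\eta$, a mass $\pi$, and a type, which specifies a matrix $M_t$. The following experts are created when epoch $j$ begins, with $k$ ranging over the nonnegative integers.

| Type | Created | $\eta$ | $\pi$ | $M_t$ | Removed |
|---|---|---|---|---|---|
| C | if $j=4^k$ | $2^{-k-1}$ | $16^k$ | $0$ | never |
| S | for each $2^k\le j$ | $2^{-k-1}$ | $1$ | $\lVert a_t\rVert^2\,\mathrm{Id}$ | when epoch $\sigma(j)$ begins |
| E | for each $2^k\le j$ | $2^{-k-1}$ | $1$ | $a_ta_t^\top$ | when epoch $\sigma(j)$ begins |

Expert $i$ starts with an arbitrary center $c_i\in\mathcal W$, a matrix $A_i=\mathrm{Id}$ and a score $z_i=0$. For a candidate hint $m$, let

$$\mu_i(m)=\min_{x\in\mathcal W}\Big\{\langle m,x\rangle+\frac1{2\eta_i}\|x-c_i\|^2_{A_i}\Big\},\tag{1}$$

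and let $x_i(m)$ be the minimizer.

**Meta-algorithm.** Let $\phi(z)=e^z-1-z$ for $z\ge0$ and $\phi(z)=0$ for $z<0$. Sums over $i$ range over the active experts. Define $\theta(m)$ by

$$\sum_i\pi_i\phi(y_i)=N_{t-1}^2,\qquad y_i=z_i+\eta_i\big(\theta(m)-\mu_i(m)\big).\tag{2}$$

The left side is continuous in $\theta$, ranges over $[0,\infty)$, and is strictly increasing where it is positive. Hence the root exists and is unique. The decision proposed for $m$ is

$$w(m)=\frac{\sum_i\omega_ix_i(m)}{\sum_i\omega_i},\qquad\omega_i=\pi_i\eta_i\phi'(y_i).\tag{3}$$

Once $a_t$ is known, we evaluate $x_i$ and $y_i$ at $m_t$, put $\xi_i=\eta_i\langle a_t,w_t-x_i\rangle$, and update

$$\begin{aligned}z_i'&=(y_i+\xi_i-\xi_i^2)_+,\qquad A_i'=A_i+2\eta_i^2M_t,\\ c_i'&=\operatorname*{argmin}_{v\in\mathcal W}\Big\{\eta_i\langle a_t,v\rangle+\eta_i^2\|v-w_t\|^2_{M_t}+\tfrac12\|v-x_i\|^2_{A_i}\Big\}.\end{aligned}\tag{4}$$

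**Hints and Residuals.** Write $g_t=\nabla f_t(w_t)$ and $\delta_t=w_t-w_{t-1}$. The hint is an approximate zero of

$$\zeta_t(m)=g_{t-1}+b_{t-1}+8\chi\big(w(m)-w_{t-1}\big)-m,$$

where $b_{t-1}$ is carried over from the previous round. After observing $g_t$, we set

$$a_t=\Big(1-\frac{\chi\|\delta_t\|}{\|g_t-g_{t-1}\|}\Big)_+(g_t-g_{t-1}),\qquad b_t=g_t-g_{t-1}-a_t+\zeta_t(m_t),\tag{5}$$

with $a_t=0$ if $g_t=g_{t-1}$. Thus the clock counts only the part of the gradient change that movement cannot explain.

**Algorithm 1** Residual-Clock Ensemble (RCE)

Choose $w_0\in\mathcal W$, and set $g_0=b_0=\delta_0=0$ and $N_0=1$. For $t=1,2,\dots$:

1. If a new epoch begins, remove and create experts as in the table.
2. Set $m=g_{t-1}+b_{t-1}$. While $\|\zeta_t(m)\|>\chi\|w(m)-w_{t-1}\|$, replace $m$ by $m+\zeta_t(m)/(1+24\chi)$.
3. Set $m_t=m$, play $w_t=w(m_t)$, and query $g_t$.
4. Compute $a_t$ and $b_t$ by (5), advance the clock, and update all active experts by (4).

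To state the guarantee, define for $d'\in\{1,d\}$, with the convention $1/0=\infty$,

$$K_{d'}(q,Q)=\min\Big\{\frac{d'}\epsilon\ln(eq)+\ln(eQ),\ \ \ln(eq)\big(d'\ln(eq)+\ln(eQ)\big)\Big\}.$$

**Theorem 3.5.** *There is an absolute constant $C_0$ such that the following holds under Assumption 3.1. Take any $I=[r,s]$, $q\ge q_I$ and $Q\ge q_{[1,s]}$, and put $\Gamma=\ln(e+Q/q)$. Then RCE satisfies*

$$\mathrm{Regret}(I)\le C_0GD\big(\sqrt{q\Gamma}+\chi\Gamma\big).\tag{6}$$

*If the functions in $I$ are $\alpha$-exp-concave for some $\alpha>0$, then*

$$\mathrm{Regret}(I)\le C_0\Big(\frac1\alpha+GD\Big)K_d(q,Q)+C_0GD\chi\Gamma.\tag{7}$$

*If the functions in $I$ are $\lambda$-strongly convex for some $\lambda>0$, then*

$$\mathrm{Regret}(I)\le C_0\Big(\frac{G^2}\lambda+GD\Big)K_1(q,Q)+C_0GD\chi\Gamma.\tag{8}$$

*In round $s$, RCE queries one gradient and no function value. It keeps $O(Q^\epsilon\ln^2(eQ))$ experts and evaluates $w(\cdot)$ at $O(\chi\ln(e\chi))$ hints.*

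**Remark.** Any fixed $\epsilon>0$ gives the rates in Table 1. With $\epsilon=0$, RCE keeps $O(\log^2Q)$ experts, against $O(\log^2T)$ for USIA. Bound (6) is then unchanged, while (7) and (8) lose a factor $\log q$ and are still no larger than the bounds of USIA. No $\log\log T$ term is hidden. For example, the losses $(w-\sin(t/\sqrt T))^2$ on $[-1,1]$ have $L^*_{1,T}=\Theta(T)$, yet RCE has $O(1)$ regret on every subinterval of $[1,T]$.

**Parameter Setting.** RCE needs $G$, $D$ and $H$. An evaluation of $w(\cdot)$ costs one generalized projection per expert and one monotone scalar equation, both of which we treat as solved exactly. For non-smooth functions, take $H=0$ and $q_I=1+|I|$. Then (6) and the trivial bound $GD|I|$ give $O(GD\sqrt{|I|\ln(e+s/|I|)})$.

### 3.3. From the Whole History to the Last Change

We next shorten the window on which $Q$ is measured. The following notion depends on the functions only.

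**Definition 3.6.** An interval $J$ *shows a change* if it has a partition into intervals $J_1,\dots,J_k$ with

$$L^*_J-\sum_{i=1}^kL^*_{J_i}\ \ge\ 3C_0\,k\,GD\sqrt{q_J}.$$

The *origin* $o(r)$ of round $r$ is the least $p\in[1,r]$ such that no interval $[p,t]$ with $p\le t<r$ shows a change.

**Algorithm 2** RCE with restarts

Run in phases, each with a fresh copy of RCE. A phase that began in round $p$ ends after the first round $t$ with $\sum_{\tau=p}^tf_\tau(w_\tau)\le L^*_{p,t}$.

**Theorem 3.7.** *Under Assumption 3.1, Algorithm 2 satisfies (6), (7) and (8), under their respective curvature conditions and with $2C_0$ in place of $C_0$, for every $I=[r,s]$, every $q\ge q_I$ and every $Q\ge q_{[o(r),s]}$.*

**Remark.** In small-loss terms, $L^*_{1,s}$ is replaced by $L^*_{o(r),s}$. To see the effect, fix $\epsilon>0$ and let $f_t(w)=(w-y_t)^2$ on $[-1,1]$. Split time into blocks of length $m$, with arbitrary $y_t\in[\frac12,1]$ on odd blocks and $y_t\in[-1,-\frac12]$ on even blocks. Cutting a window of length $3m$ at the block boundaries gives at most four pieces and lowers the optimal loss by at least $m/2$. Hence $o(r)>r-3m$ once $m$ exceeds an absolute constant. The regret on every block is then $O(\log m)$, however late the block occurs. It is $O(1)$ if $y_t$ is constant within blocks. The earlier bounds in Table 1 diverge on these sequences as time goes on.

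**Computational Cost.** The restart test needs full information, since it minimizes the sum of the functions in the current phase. For quadratic losses this is a convex program of fixed size. In general, those functions must be stored.

### 3.4. Lower Bounds

Let $\mathcal F_d$ be the class of convex functions on the unit ball of $\mathbb R^d$ that take values in $[0,4]$ and satisfy Assumptions 3.1–3.3 with $D=2$, $G=4$ and $H=2$. The learner may be randomized and has full information.

**Theorem 3.8.** *In (a) and (b), suppose the learner's expected regret on $[1,T]$ is at most $A\sqrt T$ for every sequence in $\mathcal F_1$, where $A\ge1$.*

*(a) Let $k=\lfloor\log_2(\sqrt T/(8A))\rfloor\ge1$. There are $2$-strongly convex, $\frac18$-exp-concave losses in $\mathcal F_1$ and an interval $I\subseteq[1,T]$ with $L^*_I=V_I=0$ and $\mathbb E\,\mathrm{Regret}(I)\ge k/4$.*

*(b) Let $n$ be a positive integer with $\gamma=\ln(T/(A^2n))\in[36,9n]$. There are losses in $\mathcal F_1$ and an interval $I\subseteq[1,T]$ of length $n$ with $\mathbb E\,\mathrm{Regret}(I)\ge\sqrt{n\gamma}/24$.*

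*(c) For every learner and every multiple $n$ of $d$, there are $\frac18$-exp-concave losses in $\mathcal F_d$ with $\mathbb E\,\mathrm{Regret}([1,n])\ge\frac{3d}4\ln(1+\frac n{30d^2})$.*

**Remark.** On $\mathcal F_d$, both $L^*_J$ and $V_J$ are $O(|J|)$. The theorem therefore applies to either measure, with $q\asymp n$ and $Q\asymp T$. Among learners with $O(\sqrt T)$ static regret, part (b) matches the convex rate. When $\gamma>9n$, part (a) does so instead, and when $\gamma<36$, the classical $\Omega(\sqrt n)$ bound does. Part (a) matches the strongly convex rate and shows that an additive $\log Q$ is needed even on intervals of zero loss. Parts (a) and (c) match the exp-concave rate when $q\gtrsim d^3$. Part (c) is a standard static bound, included for completeness. We do not claim that the dependence on $H$ is optimal.

## 4. Conclusion

We have found the optimal logarithmic factors in small-loss adaptive regret, attained them for three classes of functions with one algorithm, and extended them to the gradient variation. We have also shown that the history matters only back to the last significant change. Two computational limitations remain. Our optimal rates for curved functions use $O(Q^\epsilon\log^2Q)$ experts, and the restart test uses the full loss functions.

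## A. Analysis of the Residual-Clock Ensemble

Throughout, $D=1$ and $G=1/2$, so $\chi=1+2H$ and $\|a_t\|\le\|g_t-g_{t-1}\|\le1$. Put

$$\ell_t=m_t+a_t,\qquad R_J(u)=\sum_{t\in J}\langle\ell_t,w_t-u\rangle,\qquad E_J=\sum_{t\in J}\|a_t\|^2 .$$

For the interval $I=[r,s]$, write $n=1+E_I$ and $N=N_s$, so that $n\le N$. We will use three facts about round $t$:

$$N_t<j_t+2,\qquad\frac1{2j_t}\le\eta_i\le\frac12,\qquad\sum_i\pi_i\eta_i^2\le j_t.\tag{9}$$

For the last one, type C contributes $\sum_{4^k\le j_t}4^k/4\le j_t/3$. Each epoch contributes at most $2\sum_k4^{-k-1}=2/3$ through types S and E.

### A.1. Proof of Theorem 3.5

We state four lemmas and prove them in the following subsections. The first relates the original losses to $\ell_t$.

**Lemma A.1.** *For every $u\in\mathcal W$,*

$$\sum_{t\in I}\langle g_t,w_t-u\rangle\le R_I(u)+9\chi-2\chi\sum_{t\in I}\|\delta_t\|^2.\tag{10}$$

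*Moreover, $n\lesssim q_I+\chi\,\mathrm{Regret}(I)_+$.*

The next two bound $R_I(u)$ in terms of the clock.

**Lemma A.2.** *With $\gamma=\ln(e+N/n)$, every $u\in\mathcal W$ satisfies $R_I(u)\lesssim\sqrt{n\gamma}+\gamma$.*

**Lemma A.3.** *Let $(M_t,d')$ be $(\|a_t\|^2\mathrm{Id},1)$ or $(a_ta_t^\top,d)$. There is an absolute constant $C$ such that, for all $u\in\mathcal W$ and $\eta\in(0,\frac12]$,*

$$R_I(u)\le\eta\sum_{t\in I}\|w_t-u\|^2_{M_t}+\frac C\eta K_{d'}(n,N).$$

**Lemma A.4.** *Round $t$ has $O(j_t^\epsilon\ln^2(ej_t))$ active experts, and Step 2 stops after $O(\chi\ln(e\chi))$ iterations.*

**Bounding the clock.** Write $R=\mathrm{Regret}(I)_+$. Convexity, (10) and Lemma A.2 give

$$R\lesssim\sqrt{n\gamma}+\gamma+\chi.\tag{11}$$

Apply (11) and the second claim of Lemma A.1 to $[1,s]$, where $n=N$. This gives $N\lesssim Q+\chi\sqrt N+\chi^2$. Since $Q\ge\chi^2$, we obtain $N\lesssim Q$. Together with Lemma A.4, this proves the claims about computation.

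**General convex functions.** By Lemma A.1, $x=\max\{n,q\}$ satisfies $x\lesssim q+\chi R$. The function $v\mapsto v\ln(e+N/v)$ is increasing, so

$$n\gamma\le x\ln(e+N/x)\lesssim x\Gamma,\qquad\gamma\le\ln(e+N/x)+\ln x\lesssim\Gamma+\sqrt x .$$

As $\Gamma\ge1$, (11) becomes $R\lesssim\sqrt{q\Gamma}+\sqrt{\chi\Gamma R}+\chi\Gamma$. Solving for $R$ gives (6).

**A reduction for curved functions.** If $q\le\chi^2\Gamma$, then (6) gives $R\lesssim\chi\Gamma$, which implies (7) and (8). Otherwise (6) gives $\chi R\lesssim q$, so $n\lesssim q$. We may therefore assume $K_{d'}(n,N)\lesssim K_{d'}(q,Q)$. Let $u$ attain $L^*_I$.

**Strongly convex functions.** Apply (10) and Lemma A.3 with $M_t=\|a_t\|^2\mathrm{Id}$ and $\eta=\min\{\lambda,1\}/2$. The term $\eta\|a_t\|^2\|w_t-u\|^2$ is at most $\frac\lambda2\|w_t-u\|^2$, so strong convexity cancels it. What remains is $CK_1(n,N)/\eta+9\chi$. Restoring the units gives (8).

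**Exp-concave functions.** Let $\rho_t=\langle g_t,w_t-u\rangle$, so $|\rho_t|\le\frac12$. The vector $a_t$ is $g_t-g_{t-1}$ times a scalar in $[0,1]$, and

$$\langle g_t-g_{t-1},w_t-u\rangle=\rho_t-\rho_{t-1}-\langle g_{t-1},\delta_t\rangle .$$

Hence

$$\sum_{t\in I}\langle a_t,w_t-u\rangle^2\le6\sum_{t\in I}\rho_t^2+\frac34+\frac34\sum_{t\in I}\|\delta_t\|^2 .$$

Apply (10) and Lemma A.3 with $M_t=a_ta_t^\top$ and $\eta=\beta/12$. The negative term in (10) absorbs the movement term, so

$$\sum_{t\in I}\Big(\rho_t-\frac\beta2\rho_t^2\Big)\le\frac{12C}\beta K_d(n,N)+9\chi+1 .$$

By Lemma 3.4, the left side is at least $\mathrm{Regret}(I)$. Restoring the units gives (7). ∎

### A.2. Proof of Lemma A.1

By (5) and the stopping test, $\|b_t\|\le2\chi\|\delta_t\|$. The definitions of $\zeta_t$ and $b_t$ give

$$\ell_t=g_t+b_{t-1}-b_t+8\chi\delta_t .$$

Therefore

$$\begin{aligned}\langle g_t-\ell_t,w_t-u\rangle={}&\langle b_t,w_t-u\rangle-\langle b_{t-1},w_{t-1}-u\rangle-\langle b_{t-1},\delta_t\rangle\\&+4\chi\big(\|w_{t-1}-u\|^2-\|w_t-u\|^2-\|\delta_t\|^2\big).\end{aligned}$$

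Sum over $I$. The first two terms telescope to at most $4\chi$. Since $|\langle b_{t-1},\delta_t\rangle|\le\chi(\|\delta_{t-1}\|^2+\|\delta_t\|^2)$, the third contributes at most $\chi+2\chi\sum_I\|\delta_t\|^2$. The second line contributes at most $4\chi-4\chi\sum_I\|\delta_t\|^2$. This proves (10).

For the second claim, we always have $n\le1+|I|$. Under Assumption 3.2, since $\chi\ge H$, every $t\ge2$ satisfies

$$\|a_t\|=\big(\|g_t-g_{t-1}\|-\chi\|\delta_t\|\big)_+\le\|\nabla f_t(w_{t-1})-\nabla f_{t-1}(w_{t-1})\| ,$$

so $n\le2+V_I$. Under Assumption 3.3,

$$n\le2+\sum_{t=r+1}^s\|g_t-g_{t-1}\|^2\le2+4\sum_{t\in I}\|g_t\|^2\le2+16H\big(L^*_I+\mathrm{Regret}(I)\big).$$

Use the bound corresponding to the entry that attains the minimum in $q_I$. ∎

### A.3. The Guarantee from a Single Expert

**Lemma A.5.** *Let an expert with rate $\eta$ and mass $\pi$ be active throughout $J=[p,p']$, and let $u\in\mathcal W$. If it has type C, then*

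$$\eta R_J(u)\le3\eta^2E_J+\tfrac12+\ln(2+2N_{p'}^2/\pi).\tag{12}$$

*If it has type S ($d'=1$) or type E ($d'=d$) and was created in round $p$, then*

$$\eta R_J(u)\le\eta^2\sum_{t\in J}\|w_t-u\|^2_{M_t}+\tfrac12+d'\ln(1+E_J)+\ln(2+2N_{p'}^2).\tag{13}$$

*Proof.* **The potential.** For all $y\in\mathbb R$ and $|\xi|\le\frac12$,

$$\phi(y+\xi-\xi^2)\le\phi(y)+\phi'(y)\xi+\xi^2.\tag{14}$$

For $y\ge0$, this follows from $\phi(v)\le e^v-1-v$ and $e^{\xi-\xi^2}\le1+\xi$ (Cesa-Bianchi et al., 2005, Lemma 1). For $y<0$, it follows from the case $y=0$, because $\phi$ is nondecreasing.

By (3), $\sum_i\pi_i\phi'(y_i)\xi_i=0$. So (14), (2) and (9) give

$$\sum_i\pi_i\phi(z_i')\le N_{t-1}^2+j_t\|a_t\|^2\le N_t^2 .$$

Since $\phi(z)\ge e^z/2-1$, every score after round $t$ satisfies

$$0\le z_i'\le\ln(2+2N_t^2/\pi_i).\tag{15}$$

Removing experts, or adding experts with score zero, cannot increase the potential. Thus $\sum_i\pi_i\phi(z_i)\le N_{t-1}^2$ at the start of round $t$. By (2) and the convexity of $\phi$,

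$$0\le\sum_i\pi_i\big(\phi(y_i)-\phi(z_i)\big)\le\sum_i\omega_i\big(\theta(m_t)-\mu_i(m_t)\big).$$

As $\mu_i(m_t)\ge\langle m_t,x_i\rangle$, it follows that $\langle m_t,w_t\rangle\le\theta(m_t)$.

**One round.** Drop the indices $i$ and $t$. The last inequality and (4) give

$$\begin{aligned}\eta\langle\ell,w-u\rangle&\le\eta(\theta-\mu)+\xi+\eta\big(\mu-\langle m,u\rangle\big)+\eta\langle a,x-u\rangle\\&\le z'-z+\xi^2+\eta\big(\mu-\langle m,u\rangle\big)+\eta\langle a,x-u\rangle.\end{aligned}\tag{16}$$

The optimality of $x$ in (1) implies

$$\eta\big(\mu-\langle m,u\rangle\big)\le\tfrac12\|u-c\|_A^2-\tfrac12\|u-x\|_A^2.\tag{17}$$

Let $F$ be the quadratic minimized in (4). Its Hessian is $A'$, so

$$F(x)-\tfrac12\|\nabla F(x)\|^2_{A'^{-1}}\le F(c')\le F(u)-\tfrac12\|u-c'\|^2_{A'}.\tag{18}$$

Here $\nabla F(x)=\eta a+2\eta^2M(x-w)$. For type E, this is $\eta a$ times a scalar in $[0,2]$. For types C and S, its norm is at most $2\eta\|a\|$ and $A'$ is a multiple of the identity. In every case, $\frac12\|\nabla F(x)\|^2_{A'^{-1}}\le2\eta^2\|a\|^2_{A'^{-1}}$. Combining (16)–(18),

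$$\begin{aligned}\eta\langle\ell,w-u\rangle\le{}&z'-z+\tfrac12\|u-c\|_A^2-\tfrac12\|u-c'\|^2_{A'}\\&+\eta^2\|w-u\|_M^2+\big(\xi^2-\eta^2\|x-w\|_M^2\big)+2\eta^2\|a\|^2_{A'^{-1}}.\end{aligned}$$

**Summation.** In both cases of the lemma, $A=\mathrm{Id}$ at the start of round $p$. By (15), the first line sums over $J$ to at most $\frac12+\ln(2+2N_{p'}^2/\pi)$.

For type C, the second line is at most $3\eta^2\|a\|^2$, which gives (12). For types S and E, the term in parentheses is nonpositive. For type E,

$$2\eta^2\|a\|^2_{A'^{-1}}=1-\frac{\det A}{\det A'}\le\ln\frac{\det A'}{\det A}.$$

For type S, the same holds with $\det A$ replaced by the single eigenvalue of $A$. The final matrix is at most $(1+E_J)\mathrm{Id}$, which gives (13). ∎

### A.4. Proof of Lemma A.2

Choose $k\ge0$ with $4^k\le\max\{1,n/\gamma\}<4^{k+1}$. Then $n/(4\gamma)<4^k\le n\le N$, so

$$\ln(2+2N^2/16^k)\le\ln4+2\ln(4\gamma N/n)\lesssim\gamma .$$

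The rounds of $I$ with $j_t\ge4^k$ form an interval on which the type C expert of rate $2^{-k-1}$ is active. By (12), their contribution to $R_I(u)$ is

$$\lesssim2^{-k}n+2^k\gamma\lesssim\sqrt{n\gamma}+\gamma .$$

For $l<k$, the rounds of $I$ with $4^l\le j_t<4^{l+1}$ have $N_t\le5\cdot4^l$ by (9). Applying (12) to the type C expert of rate $2^{-l-1}$ bounds their contribution by $O(2^l)$. These contributions sum to $O(2^k)=O(\sqrt n)$. ∎

### A.5. Proof of Lemma A.3

**The first epoch.** The rounds of $I$ in epoch $j_r$ have total squared residual at most $2$. By (12) with $\eta=\frac12$ and $\pi=1$, they contribute $O(\ln(eN))$. This proves the lemma if $j_s=j_r$.

**The remaining pieces.** Otherwise, set $i_1=j_r+1$ and $i_{l+1}=\sigma(i_l)$, and let $v$ satisfy $i_v\le j_s<i_{v+1}$. Let $J_l$ consist of the rounds of $I$ in epochs $i_l,\dots,i_{l+1}-1$. The experts created at the start of $J_l$ are active throughout it. Since $B(j)<4j^\epsilon$, we have $\sigma(j)\le5j^2$. Hence

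$$1+E_{J_l}\le N_{\max J_l}\le6i_l^2.\tag{19}$$

The rates available in epoch $i_l$ are $\frac12,\frac14,\dots,\eta_{\min}$, where $\eta_{\min}<1/i_l$. If $\eta\ge\eta_{\min}$, apply (13) with a rate in $(\eta/2,\eta]$. If $\eta<\eta_{\min}$, apply it with $\eta_{\min}$; the first term on its right side is then at most $\eta_{\min}^2E_{J_l}\le6$. In both cases, for an absolute constant $C'$,

$$R_{J_l}(u)\le\eta\sum_{t\in J_l}\|w_t-u\|^2_{M_t}+\frac{C'}\eta P_l,\qquad P_l=d'\ln(1+E_{J_l})+\ln(eN_{\max J_l}).$$

**Summing the costs.** Each $P_l$ is at most $d'\ln n+\ln(eN)$, which settles the case $v=1$. Let $v\ge2$. The difference $i_v-i_{v-1}$ is a positive multiple of $\nu(i_{v-1})$, so

$$\nu(i_{v-1})\le j_s-j_r-1\le N_{s-1}-N_{r-1}\le n .$$

Also $\nu(i_{l+1})\ge\nu(i_l)B(i_l)\ge2i_l^\epsilon\,\nu(i_l)$. Therefore

$$\prod_{l\le v-2}2i_l^\epsilon\le n.\tag{20}$$

In particular $v\le2+\log_2n$, which bounds $\sum_lP_l$ by a constant times the second entry of $K_{d'}(n,N)$. If $\epsilon>0$, then (19) and (20) give

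$$\sum_{l\le v-2}P_l\lesssim d'\sum_{l\le v-2}\ln(2i_l)\le\frac{d'}\epsilon\ln n .$$

Adding $P_{v-1}$ and $P_v$ gives the first entry. ∎

### A.6. Proof of Lemma A.4

**Number of experts.** If the type S and E experts of epoch $j$ are active in round $t$, then $0\le j_t-j<4\nu(j)j_t^\epsilon$. Integers with a given value of $\nu$ are spaced $2\nu$ apart, so at most $2j_t^\epsilon+1$ of them qualify. There are $O(\ln(ej_t))$ values of $\nu$, and each epoch creates $O(\ln(ej_t))$ experts. Type C adds $O(\ln(ej_t))$ more.

**The map $w(\cdot)$ is the gradient of a concave function.** Each $\mu_i$ is concave with gradient $x_i$. This gradient is $\eta_i$-Lipschitz because $A_i\succeq\mathrm{Id}$. Since $\phi$ is convex, nondecreasing and $C^1$, the left side of (2) is jointly convex and $C^1$ in $(\theta,m)$. Its sublevel set at $N_{t-1}^2$ is the hypograph of $\theta(\cdot)$, so $\theta(\cdot)$ is concave. By $\phi'\ge\phi$ and (9), the partial derivative in $\theta$ at the root is

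$$Z=\sum_i\omega_i\ge\frac{N_{t-1}^2}{2j_t}\ge\frac{j_t}2 .$$

The implicit function theorem shows that $\theta(\cdot)$ is $C^1$ with $\nabla\theta(m)=w(m)$.

**The map $w(\cdot)$ is $3$-Lipschitz.** All quantities in (3) are locally Lipschitz in $m$. Move $m$ along a line at unit speed. Then $|\dot y_i|\le\eta_i\|w-x_i\|\le\eta_i$, and almost everywhere $|\dot\omega_i|\le\pi_i\eta_i^2(1+\phi'(y_i))$. By (9),

$$\|\dot w\|=\frac1Z\Big\|\sum_i\omega_i\dot x_i+\sum_i\dot\omega_i(x_i-w)\Big\|\le\frac12+\frac12+\frac{j_t}Z\le3 .$$

**Termination.** It follows that $-\zeta_t$ is the gradient of a $1$-strongly convex, $\kappa$-smooth function, where $\kappa=1+24\chi$. The update in Step 2 is therefore a $(1-1/\kappa)$-contraction. Its successive differences are $\zeta_t(m^k)/\kappa$, so the iterates satisfy

$$\|\zeta_t(m^k)\|\le(1-1/\kappa)^k\|\zeta_t(m^0)\| .$$

Suppose the loop does not stop at $m^k$. From $m^k-m^0=8\chi(w(m^k)-w_{t-1})-\zeta_t(m^k)$, we get $\|m^k-m^0\|<9\|\zeta_t(m^k)\|$. Since $\zeta_t$ is $\kappa$-Lipschitz, $\|\zeta_t(m^0)\|<10\kappa\|\zeta_t(m^k)\|$. This forces $k<\kappa\ln(10\kappa)$. ∎

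## B. Proof of Theorem 3.7

**The phase containing $r$ starts no earlier than $o(r)$.** Let this phase start in round $p$. Suppose that some $J=[p,t]$ with $t<r$ shows a change, with partition $J_1,\dots,J_k$. Apply (6) to the copy of RCE started at $p$, on each $J_i$, with $q=Q=q_J$. Since $\ln(e+1)<\frac32$ and $\chi\le\sqrt{q_J}$, each regret is at most $3C_0GD\sqrt{q_J}$. Hence

$$\sum_{\tau\in J}f_\tau(w_\tau)\le\sum_{i=1}^kL^*_{J_i}+3C_0kGD\sqrt{q_J}\le L^*_J .$$

The phase would then have ended by round $t<r$, a contradiction. So $p\ge o(r)$.

**Cutting $I$ into phases.** Cut $I$ at the phase boundaries. Its regret is at most the sum of the regrets of the pieces. Every piece other than the first and the last is a completed phase, so its regret is at most zero.

Let $[r',s']$ be the first or the last piece, and let its phase start at $p'$. Then $[r',s']\subseteq I$ and $[p',s']\subseteq[o(r),s]$. By monotonicity, $q\ge q_{[r',s']}$ and $Q\ge q_{[p',s']}$. Theorem 3.5 therefore applies to each of these at most two pieces with the same $q$ and $Q$. Adding the bounds completes the proof. ∎

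## C. Proof of Theorem 3.8

In each part we draw a random sequence, independently of the learner's randomness, and bound the expected regret on a fixed interval. Some realization of the sequence then attains the bound.

**Part (a).** Let $f_t(w)=(w-y_t)^2$ with independent uniform signs $y_t$. Comparing with the decision $0$ gives $\sum_{t\le T}\mathbb Ew_t^2\le A\sqrt T$. There are at least $T/(2k)$ disjoint blocks of length $k$, so one of them, $I$, satisfies $\sum_I\mathbb Ew_t^2\le2kA/\sqrt T$.

Condition on the event that $y_t=1$ throughout $I$, which has probability $2^{-k}$. Then $L^*_I=V_I=0$, and the conditional mean of $\sum_Iw_t^2$ is at most $2^{k+1}kA/\sqrt T\le k/4$. Since $(w-1)^2\ge\frac12-w^2$, the conditional expected regret is at least $k/4$.

**Part (b).** Put $\Delta=\frac16\sqrt{\gamma/n}\le\frac12$ and $f_t(w)=2+y_tw$. Under the law $P$, the signs $y_t$ are independent with mean $\Delta$. Comparing with the decision $-1$ gives

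$$\Delta\sum_{t\le T}\mathbb E_P(1+w_t)\le A\sqrt T .$$

There are at least $T/(2n)$ disjoint blocks of length $n$. For one of them, $I$, the variable $X=\frac1{2n}\sum_I(1+w_t)\in[0,1]$ satisfies $\mathbb E_PX\le A/(\Delta\sqrt T)$. By Markov's inequality,

$$P(X\ge\tfrac12)\le12\gamma^{-1/2}e^{-\gamma/2}\le2e^{-\gamma/2}.$$

Let $P'$ be obtained by changing the mean to $-\Delta$ on $I$. Then

$$\mathrm{KL}(P'\|P)=n\Delta\ln\frac{1+\Delta}{1-\Delta}\le3n\Delta^2=\frac\gamma{12}.$$

By data processing, every event $\mathcal E$ satisfies $P'(\mathcal E)\ln(1/P(\mathcal E))\le\mathrm{KL}(P'\|P)+\ln2$. Since $\gamma\ge36$,

$$P'(X\ge\tfrac12)\le\frac{\gamma/12+\ln2}{\gamma/2-\ln2}\le\frac12 .$$

Under $P'$, the expected regret on $I$ against the decision $1$ is

$$2n\Delta\,\mathbb E_{P'}(1-X)\ge\frac{n\Delta}2\ge\frac{\sqrt{n\gamma}}{24}.$$

**Part (c).** Let $\rho=1/(2\sqrt d)$. Draw the coordinates of $u$ independently from the density $\rho^{-1}\cos^2(\pi x/(2\rho))$ on $[-\rho,\rho]$. Then $\|u\|\le\frac12$, and this density has Fisher information $\pi^2/\rho^2\le40d$.

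Cycle through the coordinates $i$, and let $f_t(w)=(w_i-y_t)^2$, where $y_t$ is a fresh sign with mean $u_i$. The expected regret against $u$ in that round is $\mathbb E(w_{t,i}-u_i)^2$. Each earlier visit to coordinate $i$ supplies Fisher information $1/(1-u_i^2)\le4/3$, and the other observations are independent of $u_i$.

The van Trees inequality (Gill & Levit, 1995) states that the Bayes squared error is at least the reciprocal of the prior information plus the expected sample information. Therefore

$$\mathbb E\,\mathrm{Regret}([1,n])\ge d\sum_{j=0}^{n/d-1}\frac1{4j/3+40d}\ge\frac{3d}4\ln\Big(1+\frac n{30d^2}\Big).\qquad∎$$
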